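\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\lt}{lt}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Accurate Polynomial Evaluation using Signed Krivine-Stengle Representations: Decidable and Undecidable Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
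Positivity certificates can bound the roundoff error of a given program. We show that a signed variant of them tells whether an accurate program exists at all. The model is that of Demmel, Dumitriu and Holtz: a finite program applies $+,-,\times$ to exact inputs, each operation commits an arbitrary small relative error, and the result must have small relative error. These authors asked for a procedure deciding whether an integer polynomial can be evaluated in this way on a real domain. We settle the question for semialgebraic domains defined over $\Q$. For programs with tests, it is decidable on every such domain. For programs without tests, it is decidable when the domain lies in the closure of its interior, and undecidable in general, already for the sum of three variables. We also prove their conjecture that tests add power: on $\R^3$, the Motzkin polynomial can be evaluated accurately with tests and not without. Both decision procedures extend to some richer instruction sets, such as the fused multiply-add together with the constant $1$. Division is not covered.
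\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Two programs that implement the same polynomial can behave very differently once their operations are rounded. Several tools certify an upper bound on the roundoff error of a given program~\cite{fptaylor,real2float,mrd}. In particular, Magron, Rocca and Dang~\cite{mrd} obtain such bounds from Bernstein expansions and from Krivine-Stengle representations, which write a positive polynomial as a nonnegative combination of products of fixed polynomials.

When a bound is poor, the user needs to know whether another program would do better. Demmel, Dumitriu and Holtz~\cite{ddh} made this question precise for the relative error. Their stated goal is a procedure that takes a polynomial $f$ and a domain $\X$, and either returns a program evaluating $f$ accurately on $\X$ or proves that none exists. Quantifier elimination can check any single program. It does not decide existence, since no bound on the size of the program is given.

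This paper solves that problem for the operations $+,-,\times$. The products used in~\cite{mrd} to analyze programs turn out to be, up to signs, a normal form for the accurate programs themselves.

\subsection{Overview}

Take the introductory example of~\cite{mrd}, $f(x)=x^2-x$ on $[0,1]$, and suppose that $x$ is known exactly. The obvious program returns
\[
\hat f(x,\e)=\bigl(x^2(1+e_1)-x\bigr)(1+e_2).
\]
Its absolute error is small. Its relative error is unbounded, because the term $x^2e_1$ does not vanish at $x=1$.

If the instruction $x\mapsto x-1$ is available, the product $x(x-1)$ is accurate. More generally, an instruction set provides a list $\g$ of \emph{generators}, which are polynomials that it obtains accurately from the inputs. A sum $\sum_\alpha\lambda_\alpha\g^\alpha$ of products of generators is accurate as soon as no term is much larger than the total. We prove that programs without tests can achieve nothing more.

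With $+,-,\times$ alone, the only generator in this example is $x$. Let $t>0$ be infinitesimal. The inputs $1-t$ and $1-2t$ have the same leading term, whereas the values of $f$ have leading terms $-t$ and $-2t$. We prove that under generic rounding errors a program sees only the leading terms of the generators. So no program is accurate here, even with tests. Together with an integrality condition, this is the only obstruction for programs with tests.

\subsection{Related Works}

The closest work is~\cite{ddh}, surveyed in~\cite{ddhk}. It gives a necessary condition on the zero set of $f$, and a complete decision procedure for homogeneous integer polynomials on $\mathbb{C}^n$. For real domains it shows that the zero set is not enough, and gives separate necessary and sufficient conditions in terms of dominant terms. It leaves the real decision problem open, and conjectures that branching strictly enlarges the class of accurately evaluable polynomials~\cite[Section~2.4]{ddh}. We know of no later solution to either question.

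Two ideas used below come from~\cite{ddh}. The first is that generic rounding errors prevent computed values from cancelling exactly. Our Lemma~\ref{lem:nocancel} extends this from exact zeros to orders of magnitude. The second is to study Newton polytopes in coordinates built from the forms $x_i$ and $x_i\pm x_j$.

The error bound for a sum of products is classical~\cite{higham}, and its Bernstein form is studied in~\cite{farouki}. The tool \texttt{Herbie}~\cite{herbie} searches heuristically for accurate rewritings, and~\cite{bnv} gives conditions under which stable algorithms can be composed. Neither decides existence. The polyhedral structure of the orders of magnitude on a semialgebraic set is known from real tropical geometry~\cite{alessandrini}. We derive the effective version that we need from a theorem of Pas~\cite{pas}. Our undecidability proof encodes counters as exponents of monomials, a device familiar from~\cite{mayr}.

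\subsection{Key Contributions}

Let $f\in\Z[\x]$, let $\X\subseteq\R^n$ be semialgebraic over $\Q$, and consider finite programs using $+,-,\times$ on exact inputs.
\begin{itemize}
\item[$\blacktriangleright$] An accurate program without tests exists if and only if $f$ has a signed Krivine-Stengle representation whose terms are all $O(f)$ on $\X$ (Theorem~\ref{th:slp}).
\item[$\blacktriangleright$] An accurate program with tests exists if and only if the leading term of $f$ is determined by the leading terms of the generators, and is an integer polynomial in them without constant term (Theorem~\ref{th:tests}).
\item[$\blacktriangleright$] Existence is decidable with tests for every $\X$, and without tests if $\X$ lies in the closure of its interior (Theorem~\ref{th:decide}). Without tests and for general $\X$, it is undecidable (Theorem~\ref{th:undec}).
\item[$\blacktriangleright$] On $\R^n$, the criterion with tests becomes an explicit condition on finitely many face polynomials (Theorem~\ref{th:chambers}). The branching conjecture of~\cite{ddh} holds (Theorem~\ref{th:motzkin}).
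\end{itemize}
Theorems~\ref{th:slp}--\ref{th:decide} hold for every instruction set that has a list of generators in the sense of Definition~\ref{def:gen}.

Section~\ref{sec:prelim} describes the model and the algebraic tools. Section~\ref{sec:main} proves the two criteria and treats their decidability. Section~\ref{sec:explicit} contains the explicit results.

\section{Preliminaries}
\label{sec:prelim}

For a vector $\y$ and a multi-index $\alpha$ we write $\y^\alpha=\prod_i y_i^{\alpha_i}$. The support of a polynomial is the set of exponents of its nonzero terms. Throughout, $f\in\Z[x_1,\dots,x_n]$, and all semialgebraic sets, including the domain $\X\subseteq\R^n$, are defined over $\Q$. We write $h=O(f)$ on $\X$ if $|h|\le C|f|$ on $\X$ for some constant $C$.

\subsection{Floating Point Programs}

An \emph{instruction set} is a finite set of integer polynomials, called operations, that contains $+,-,\times$. The \emph{classical} instruction set contains nothing else.

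A \emph{program} is a finite tree. An operand is $0$, an input $x_i$, the value of an earlier node, or the exact negative of one of these. A computation node $v$ applies an operation to operands and multiplies the result by $1+e_v$, where $e_v$ is an error variable of its own. A test compares two operands exactly and branches on $<$, $=$ or $>$. A leaf returns an operand. We denote the returned value by $\hat f(\x,\e)$.

This is the model of~\cite{ddh}. It uses the simple rounding model of~\cite{mrd}, without overflow or underflow, except that the inputs are not rounded.

\begin{definition}[{\cite[Definition~2.1]{ddh}}]
A program is \emph{accurate} for $f$ on $\X$ if for every $\eta\in(0,1)$ there is $\varepsilon\in(0,1)$ such that
\[
|\hat f(\x,\e)-f(\x)|\le\eta\,|f(\x)|
\]
for all $\x\in\X$ and all $\|\e\|_\infty\le\varepsilon$.
\end{definition}

A rounded difference has the correct sign, and adding $0$ to the output preserves accuracy. We may therefore assume that every test reads the sign of a computation node, and that every leaf returns the value of a computation node.

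\subsection{Signed Krivine-Stengle Representations}

\begin{definition}
\label{def:gen}
Nonzero polynomials $\g=(g_1,\dots,g_p)$ of $\Z[\x]$ form a \emph{list of generators} of an instruction set if the following hold.
\begin{itemize}
\item[(G1)] Each $g_i$ is evaluated on $\R^n$ with relative error $O(\varepsilon)$ by a program without tests.
\item[(G2)] Replace the arguments of any operation by elements of $\{0,\pm x_i,\pm z_j\}$, where the $z_j$ are new indeterminates. Then the result has the form
\begin{equation}
\label{eq:op}
\sum_\beta c_\beta\,\g^{\alpha(\beta)}\,\mathbf z^\beta,
\end{equation}
with distinct exponents $\beta$, with $c_\beta\in\Z\setminus\{0\}$, and with $\alpha(\beta)\neq0$ if $\beta=0$.
\end{itemize}
\end{definition}

\begin{example}
\label{ex:gen}
The classical generators are the $x_i$ and the $x_i\pm x_j$ with $i<j$. The following extensions are checked by inspection.
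\begin{itemize}
\item With an operation $x\mapsto x-c$, for a nonzero integer $c$, add $c$ and the $x_i\pm c$.
\item With the constant $1$ (an operation without arguments) and $\mathtt{fma}(a,b,c)=ab+c$, add $1$, the $x_i\pm1$ and the $x_ix_j\pm x_k$. Here $x_i\pm 1$ is obtained as $\mathtt{fma}(a,x_i,\pm a)$, where $a$ is a rounded copy of $1$.
\item With the constant $1$ and a dot product of fixed length $k$, add $1$ and the nonzero signed sums, repetitions allowed, of at most $k$ inputs or of at most $k$ products of two inputs.
\end{itemize}
\end{example}

From now on, we fix an instruction set with a list of generators $\g$. Krivine-Stengle representations~\cite{krivine,stengle} combine products of given polynomials with nonnegative weights, which excludes cancellation. We allow both signs and limit cancellation directly.

\begin{definition}
A \emph{signed Krivine-Stengle representation} of $f$ on $\X$ is an identity
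\[
f(\x)=\sum_{\alpha\in\N^p\setminus\{0\}}\lambda_\alpha\,\g(\x)^\alpha,\qquad\forall\x\in\X,
\]
with finitely many nonzero weights $\lambda_\alpha\in\Z$. It is \emph{dominated} if $\g^\alpha=O(f)$ on $\X$ whenever $\lambda_\alpha\ne0$.
\end{definition}

A polynomial $Q\in\Z[Y]$ with $Q(0)=0$ can be evaluated \emph{term by term}, using repeated additions for its coefficients. Each summand is then multiplied by a bounded number of factors $1+O(\varepsilon)$, which gives the following bound.

\begin{property}
\label{pr:terms}
From values $y_i(1+O(\varepsilon))$, term by term evaluation returns $Q(\y)+O(\varepsilon)\sum_\alpha|Q_\alpha\y^\alpha|$, uniformly in $\y$.
\end{property}

\subsection{Leading Terms}

Let $\K$ be the field of Hahn series $a=\sum_r a_rt^r$ with real coefficients and well-ordered support in $\R$. It is real closed, and $t$ is positive and smaller than every positive real number.

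For $a\neq0$, let $\val a$ be the least exponent, $\lc a$ its coefficient, and $\lt a=(\lc a)\,t^{\val a}$ the \emph{leading term}. We set $\val0=\infty$ and $\lt0=0$, and apply these maps to vectors coordinatewise. We write $a\sim b$ if $\lt a=\lt b$. Equivalently, $|a-b|\le\eta|b|$ for every real $\eta>0$. An element is \emph{infinitesimal} if its valuation is positive. If $\val a\ge0$, the \emph{standard part} of $a$ is $a_0$.

By the Tarski-Seidenberg principle~\cite{bcr}, a first-order statement with real parameters holds in $\R$ if and only if it holds in $\K$. We call this \emph{transfer}. In particular, a semialgebraic set $S$ has an extension $S(\K)$, and programs can be run over $\K$.

\begin{property}
\label{pr:transfer}
(a) A polynomial $h$ is $O(f)$ on $\X$ if and only if $\val h(\x)\ge\val f(\x)$ for all $\x\in\X(\K)$.

(b) A program is accurate if and only if $\hat f(\x,\e)\sim f(\x)$ for all $\x\in\X(\K)$ and all infinitesimal $\e$.
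\end{property}
\begin{proof}
For the direct implications, transfer the defining inequalities with their real constants. If $h$ is not $O(f)$, then for every $C$ some point satisfies $|h|>C|f|$. Transfer this statement and take $C=1/t$. If accuracy fails for some $\eta$, transfer the failure and take $\varepsilon=t$.
\end{proof}

We use Pas's theorem~\cite[Theorem~4.1]{pas}. It states that the theory of henselian valued fields of residue characteristic zero with an angular component map eliminates quantifiers over the field, in the language with sorts for the field, the residue field and the value group. It applies to $(\K,\val,\lc)$. Below, a \emph{cone} is a nonempty relatively open rational polyhedral cone.

\begin{lemma}
\label{lem:pieces}
Given a semialgebraic set $S\subseteq(\R\setminus\{0\})^N$, one can compute a decomposition of
\[
\{(\val\y,\lc\y):\y\in S(\K)\}
\]
into finitely many \emph{pieces} $\sigma\times Z$. Here $\sigma$ is a cone, and $Z$ is a nonempty semialgebraic set that is invariant under coordinatewise multiplication by $\exp(\spn\sigma)$.
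\end{lemma}
\begin{proof}
The order of $\K$ is definable by squares, so the set is definable without parameters. By Pas's theorem, it is a Boolean combination of conditions on $\val\y$ in the ordered group $\R$ and conditions on $\lc\y$ in the field $\R$. Such a formula can be found by enumerating proofs, since the theory is recursively axiomatized.

Quantifier elimination in these two structures leaves homogeneous rational linear inequalities on $\val\y$ and semialgebraic conditions on $\lc\y$. Let $\sigma$ range over the cells of the resulting hyperplane arrangement. The fiber $Z$ is the same over all points of $\sigma$, and we keep the cells with nonempty fiber.

To prove invariance, choose a \emph{generic} $w\in\sigma$, meaning that every rational linear form vanishing at $w$ vanishes on $\sigma$. This is possible because there are countably many such forms. For $u\in\spn\sigma$, the assignment $w_i\mapsto u_i$ extends to a $\Q$-linear map $\varphi:\R\to\R$. The map
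\[
\sum_r a_rt^r\longmapsto\sum_r \exp(\varphi(r))\,a_rt^r
\]
is a field automorphism of $\K$, so it preserves $S(\K)$. It keeps valuations, and multiplies $\lc y_i$ by $\exp(u_i)$ when $\val\y=w$.
\end{proof}

\subsection{Integer Combinations of Products}

We use the following known algorithms. Gr\"obner bases compute elimination ideals and minimal primes over $\Q$, contract ideals from $\Q[Y]$ to $\Z[Y]$, and test ideal membership over $\Z$~\cite{gtz}. Real radicals over $\Q$ are computable~\cite{becker}. Hence so is the ideal of rational polynomials vanishing on a semialgebraic set: replace each inequality $h>0$ by $hu^2=1$ with a new variable $u$, take the real radical, and eliminate.

\begin{lemma}
\label{lem:member}
Let $I\subseteq\Q[Y]$ be an ideal, let $h_0,h_1,\dots,h_p\in\Z[Y]$, and let $\Pi\subseteq\R_{\ge0}^p$ be a rational polyhedron. One can decide whether $h_0$ is congruent modulo $I$ to an integer combination of the products $\mathbf h^\alpha=h_1^{\alpha_1}\cdots h_p^{\alpha_p}$ with $\alpha\in\Pi\cap\N^p$.
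\end{lemma}
\begin{proof}
One can compute $a_1,\dots,a_r,b_1,\dots,b_s\in\N^p$ such that $\Pi\cap\N^p=\bigcup_i(a_i+\sum_k\N b_k)$; see~\cite[Chapters~16--17]{schrijver}. Let $J$ be the kernel of the ring homomorphism
\[
\Z[B_1,\dots,B_s,T_0,\dots,T_r]\longrightarrow(\Q[Y]/I)[\tau]
\]
given by $B_k\mapsto\mathbf h^{b_k}$, $T_0\mapsto h_0\tau$ and $T_i\mapsto\mathbf h^{a_i}\tau$. It is computed by elimination and contraction.

The required congruence exists if and only if $J$ contains an element $T_0-\sum_{i\ge1}c_i(B)T_i$ with $c_i\in\Z[B]$. Since $J$ is homogeneous in $T$, this is equivalent to $T_0\in J+(T_1,\dots,T_r)$, which is a membership test over $\Z$.
\end{proof}

\section{Two Criteria for Accurate Evaluation}
\label{sec:main}

\subsection{Rounded Values Do Not Cancel}

Fix a program. At a computation node $v$, represent each earlier node $u$ by an indeterminate $z_u$ and write the operation as in~\eqref{eq:op}. Define polynomials $F_v\in\Z[Y_1,\dots,Y_p,\e]$ recursively by
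\begin{equation}
\label{eq:F}
F_v=(1+e_v)\sum_\beta c_\beta\,Y^{\alpha(\beta)}\prod_uF_u^{\beta_u}.
\end{equation}
If $v$ is reached, its value is $F_v(\g(\x),\e)$. By (G2) and induction, $F_v(0,\e)=0$. Write $F_v=\sum_\alpha F_{v,\alpha}(\e)Y^\alpha$.

For $\y\in\K^p$, set
\[
\nu_v=\min\{\val\y^\alpha: F_{v,\alpha}\neq0\},
\]
with $\min\emptyset=\infty$. If $\nu_v=\infty$, then $F_v(\y,\e)=0$ for all $\e$. Otherwise, set
\[
L_v(\e)=\sum_{\val\y^\alpha=\nu_v}F_{v,\alpha}(\e)\,\lc(\y^\alpha)\in\R[\e].
\]
Both $\nu_v$ and $L_v$ depend only on $\lt\y$.

\begin{lemma}
\label{lem:nocancel}
If $\nu_v<\infty$, then $L_v$ is not the zero polynomial. For every real $\e$ with $L_v(\e)\ne0$,
\[
\lt F_v(\y,\e)=L_v(\e)\,t^{\nu_v}.
\]
\end{lemma}
\begin{proof}
The second statement is immediate from the definitions. We prove the first by induction along the path to $v$.

For an earlier node $u$ with $\nu_u<\infty$, the polynomial $L_u$ is $1+e_u$ times a nonzero polynomial in the error variables that precede $e_u$. It is therefore transcendental over the field generated by these variables, and this field contains all earlier $L_{u'}$. Hence the polynomials $L_u$ are algebraically independent over $\R$.

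Let $\nu$ be the minimum of $\val\y^{\alpha(\beta)}+\sum_u\beta_u\nu_u$ over the terms of~\eqref{eq:F}, with $0\cdot\infty=0$. Every monomial $Y^\alpha$ of $F_v$ satisfies $\val\y^\alpha\ge\nu$, so $\nu\le\nu_v<\infty$. Collecting the monomials with $\val\y^\alpha=\nu$, and replacing each by $\lc(\y^\alpha)$, gives
\[
(1+e_v)\sum_{\beta}c_\beta\,\lc(\y^{\alpha(\beta)})\prod_uL_u^{\beta_u},
\]
where $\beta$ runs over the minimizers. These exponents are distinct and their coefficients are nonzero. By algebraic independence, the sum is nonzero. Thus $\nu_v=\nu$, and the displayed polynomial is $L_v$.
\end{proof}

\subsection{Programs without Tests}

\begin{theorem}
\label{th:slp}
The polynomial $f$ has an accurate program without tests on $\X$ if and only if it has a dominated signed Krivine-Stengle representation on $\X$. In that case, some program without tests has relative error $O(\varepsilon)$.
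\end{theorem}
\begin{proof}
Given a dominated representation, compute the generators and evaluate it term by term. The relative error is $O(\varepsilon)$ by (G1) and Property~\ref{pr:terms}.

Conversely, let $v$ be the output node of an accurate program without tests. Accuracy forces $F_v(\g(\x),0)=f(\x)$ on $\X$. So the weights $\lambda_\alpha=F_{v,\alpha}(0)$ define a signed representation.

Take $\x\in\X(\K)$ and $\y=\g(\x)$. We claim that $\nu_v\ge\val f(\x)$. This is clear if $\nu_v=\infty$. Otherwise, Lemma~\ref{lem:nocancel} provides arbitrarily small real vectors $\e$ with $\val F_v(\y,\e)=\nu_v$. For small $\e$, accuracy and transfer give $|F_v(\y,\e)|\le2|f(\x)|$, which proves the claim.

It follows that $\val\g(\x)^\alpha\ge\val f(\x)$ whenever $\lambda_\alpha\ne0$. By Property~\ref{pr:transfer}(a), the representation is dominated.
\end{proof}

\subsection{Programs with Tests}

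With tests, a representation is needed only at the level of leading terms, and it may vary from point to point.

\begin{theorem}
\label{th:tests}
The polynomial $f$ has an accurate program on $\X$, tests being allowed, if and only if the following two conditions hold.
\begin{itemize}
\item[(C1)] If $\x,\x'\in\X(\K)$ satisfy $\lt\g(\x)=\lt\g(\x')$, then $\lt f(\x)=\lt f(\x')$.
\item[(C2)] For each $\x\in\X(\K)$, there is $Q\in\Z[Y]$ with $Q(0)=0$ and $\lt f(\x)=Q(\lt\g(\x))$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of necessity]
Take an accurate program, a point $\x\in\X(\K)$, and $\y=\g(\x)$. Consider the polynomials $L_v$ of all nodes of the tree with $\nu_v<\infty$. By Lemma~\ref{lem:nocancel}, there is a sequence of real vectors $\e^{(k)}\to0$ at which none of them vanishes. After passing to a subsequence, their signs do not depend on $k$. These signs decide every test. Hence all the executions $(\x,\e^{(k)})$ return the same node $v$, and so do the executions $(\x',\e^{(k)})$ whenever $\lt\g(\x')=\lt\y$.

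If $\nu_v=\infty$, the outputs are $0$, and accuracy gives $f(\x)=f(\x')=0$. Otherwise, the outputs have leading term $L_v(\e^{(k)})t^{\nu_v}$. Their relative errors are bounded by real numbers tending to $0$, so
\[
\lt f(\x)=\lt f(\x')=L_v(0)\,t^{\nu_v}.
\]
This proves (C1). The right-hand side is the sum of the terms $F_{v,\alpha}(0)(\lt\y)^\alpha$ with $\val\y^\alpha=\nu_v$, which proves (C2).
\end{proof}

For the converse, split $\X$ into \emph{sign parts}, on which each generator has a constant sign in $\{-,0,+\}$. By (G1), a program can identify the part that contains its input. On a given part, delete the generators that vanish and replace the others by their absolute values. Conditions (C1) and (C2) hold on $\X$ if and only if they hold on each part with its reduced list. If this list is empty, (C2) says that $f=0$ on the part, and the program returns $0$. For the rest of this subsection, we thus assume that $p\ge1$ and that all $g_i$ are positive on $\X$.

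We first make (C2) finite. Apply Lemma~\ref{lem:pieces} to
\[
S=\{(\g(\x),f(\x)):\x\in\X,\ f(\x)\neq0\},
\]
giving the index $0$ to the last coordinate. For a piece $\sigma\times Z$, let
\[
M_\sigma=\{\alpha\in\N^p\setminus\{0\}:\langle\alpha,w\rangle=w_0,\ \forall(w,w_0)\in\sigma\}.
\]
Let $I(Z)\subseteq\Q[Y,Y_0]$ be the ideal of polynomials vanishing on $Z$.

\begin{lemma}
\label{lem:finite}
Condition (C2) holds if and only if, for every piece $\sigma\times Z$ and every minimal prime $P$ of $I(Z)$, there is $Q\in\Z[Y]$ with support in $M_\sigma$ such that $Y_0-Q\in P$.
\end{lemma}
\begin{proof}
Condition (C2) is trivial where $f$ vanishes. Every point of $Z$ is a zero of some minimal prime, so the stated condition implies (C2).

Conversely, fix $\sigma\times Z$ and $P$. The set $Z$ is a finite union of connected real analytic manifolds~\cite[Section~2.9]{bcr}. The ideal of each is prime, so $P$ is the ideal of one of them. Each of the countably many polynomials outside $P$ vanishes on a nowhere dense subset of this manifold. By Baire's theorem, there is $(c,c_0)\in Z$ at which exactly the elements of $P$ vanish.

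Choose a generic $(w,w_0)\in\sigma$. Some $\x\in\X(\K)$ satisfies $\lt g_i(\x)=c_it^{w_i}$ for all $i$, and $\lt f(\x)=c_0t^{w_0}$. Take $Q$ from (C2), and keep only its terms with $\langle\alpha,w\rangle=w_0$. Then $c_0=Q(c)$, so $Y_0-Q\in P$. By genericity, the support of $Q$ lies in $M_\sigma$.
\end{proof}

Say that $Q\in\Z[Y]$, with $Q(0)=0$, \emph{fits} a point $\x\in\X(\K)$ if $Q(\g(\x))\sim f(\x)$ and $\val\g(\x)^\alpha\ge\val f(\x)$ for all $\alpha$ in its support. This property depends only on $\lt\g(\x)$ and $\lt f(\x)$. If $Q$ fits $\x$, Property~\ref{pr:terms} shows that its term by term evaluation with infinitesimal errors returns a value $\sim f(\x)$.

Lemma~\ref{lem:finite} gives finitely many polynomials such that one of them fits each point. The remaining difficulty is to choose among them, since a program does not know $\varepsilon$ and cannot test whether a quantity is infinitesimal.

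\begin{proof}[Proof of sufficiency in Theorem~\ref{th:tests}]
Write $\y=\g(\x)$.

\emph{Step 1: regions described by the generators.}
For each triple $(\sigma,Z,Q)$ given by Lemma~\ref{lem:finite}, consider $\sigma\times(Z\cap\{Y_0=Q\})$. Its second factor is still invariant under $\exp(\spn\sigma)$, because $Q$ is supported in $M_\sigma$. Forget the coordinate of index $0$ in both factors, call the result $\sigma'\times Z'$, and label it by $Q$. Add the pieces of the set $\{\g(\x):\x\in\X,\ f(\x)=0\}$, labeled by $Q=0$.

We obtain finitely many labeled \emph{regions} $\sigma'\times Z'$, where $\sigma'$ is a cone and $Z'\subseteq\R_{>0}^p$ is invariant under $\exp(\spn\sigma')$. They cover the pairs $(\val\y,\lc\y)$ with $\x\in\X(\K)$. If such a pair lies in a region, then the label fits some $\x'\in\X(\K)$ with $\lt\g(\x')=\lt\y$. By (C1), the label also fits $\x$.

\emph{Step 2: bounded coordinates.}
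Choose a finite nonempty set $\Gamma\subseteq\Z^p\setminus\{0\}$ with two properties. Each $\sigma'$ is defined by sign conditions on the forms $\langle\gamma,\cdot\rangle$, $\gamma\in\Gamma$. Moreover, $\Gamma$ contains a basis of the orthogonal complement of each $\sigma'$. Let
\[
\mu(\y)=\Bigl(\frac{\y^\gamma}{1+\y^\gamma}\Bigr)_{\gamma\in\Gamma},
\]
and let $\bar\mu\in[0,1]^\Gamma$ be its standard part.

The coordinate $\bar\mu_\gamma$ is $0$ if $\langle\gamma,\val\y\rangle>0$, and $1$ if $\langle\gamma,\val\y\rangle<0$. Otherwise it equals $(\lc\y)^\gamma/(1+(\lc\y)^\gamma)$. So $\bar\mu$ tells whether $\val\y\in\sigma'$, and in that case it determines $\lc\y$ up to $\exp(\spn\sigma')$. Membership in a region is therefore equivalent to a condition $\bar\mu\in A$, for a semialgebraic set $A\subseteq[0,1]^\Gamma$.

Triangulate the cube compatibly with all these sets~\cite[Section~9.2]{bcr}, working over the real algebraic numbers. Remove the open simplices one at a time, by decreasing dimension. This gives closed semialgebraic sets
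\[
[0,1]^\Gamma=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_m=\emptyset
\]
and polynomials $Q_j$ such that
\begin{equation}
\label{eq:fits}
\bar\mu\in\Omega_j\setminus\Omega_{j+1}\ \Longrightarrow\ Q_j\text{ fits }\x.
\end{equation}

\emph{Step 3: measuring the distance to $\Omega_j$.}
By the finiteness theorem~\cite[Section~2.4]{prestel}, a closed set that is semialgebraic over $\Q$ has the form $\bigcup_k\bigcap_l\{h_{kl}\ge0\}$, with finitely many integer polynomials $h_{kl}$. Hence $\Omega_j$ is the zero set of a nonnegative continuous function
\[
d_j=\min_k\max_l\max(0,-h_{kl}).
\]
We take $d_m=1$.

These functions can be computed as fractions, without division or constants. Write $\gamma=\gamma^+-\gamma^-$ with $\gamma^\pm\in\N^p$. For an integer $r$ bounding the degrees of the $h_{kl}$, put
\[
\Delta(\y)=y_1\prod_{\gamma\in\Gamma}(\y^{\gamma^+}+\y^{\gamma^-})^r .
\]
This polynomial has nonnegative coefficients and no constant term. Each $\Delta(\y)\,h_{kl}(\mu(\y))$ is an integer polynomial whose support lies in that of $\Delta$. Evaluate all these polynomials term by term, and take minima and maxima by tests. With infinitesimal errors, Property~\ref{pr:terms} shows that we obtain values $\hat\Delta>0$ and $\hat D_j\ge0$ such that $\hat D_j/\hat\Delta$ has standard part $d_j(\bar\mu)$.

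\emph{Step 4: assembling the program.}
By downward induction on $j$, we construct programs $\mathcal P_j$ with the following property.
\begin{itemize}
\item[($H_j$)] If $\x\in\X(\K)$, if $\bar\mu\in\Omega_j$ and if the errors are infinitesimal, then the output of $\mathcal P_j$ is $\sim f(\x)$.
\end{itemize}
Any program satisfies $(H_m)$. By Property~\ref{pr:transfer}(b), $(H_0)$ is accuracy.

Suppose that $\mathcal P_{j+1}$ is given. For real $s>0$, let $\omega(s)$ be the supremum of its relative error over all real $\x\in\X$ and $\e$ with
\[
d_{j+1}(\mu(\g(\x)))\le s,\qquad\|\e\|_\infty\le s.
\]
Here $0/0=0$, $a/0=\infty$ for $a>0$, and $\sup\emptyset=0$. We have $\omega(s)\to0$ as $s\to0$, since otherwise transfer with $s=t$ would contradict $(H_{j+1})$. A semialgebraic function that tends to $0$ is bounded near $0$ by a positive power. So there are positive integers $N$ and $k$ with
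\begin{equation}
\label{eq:omega}
\omega(s)\le s^{1/N}\le\tfrac12\qquad\text{for }0<s\le1/k.
\end{equation}

The program $\mathcal P_j$ runs $\mathcal P_{j+1}$ to get a value $a$, and evaluates $Q_j$ to get a value $b$. It returns $b$ if at least one of the two tests
\begin{gather}
2k\,\hat D_{j+1}\ge\hat\Delta,\label{eq:t1}\\
|b-a|^N\,\hat\Delta\le3^N\,\hat D_{j+1}\,|a|^N\label{eq:t2}
\end{gather}
succeeds, and returns $a$ otherwise. Forming the two sides of a test only multiplies them by factors $\sim1$. Put $\delta=d_{j+1}(\bar\mu)$. We check $(H_j)$ in two cases.

Suppose that $\bar\mu\in\Omega_{j+1}$. Then $a\sim f(\x)$ and $\delta=0$, so~\eqref{eq:t1} fails. If~\eqref{eq:t2} succeeds, then $b\sim a$. Whichever value is returned, it is $\sim f(\x)$.

Suppose that $\bar\mu\in\Omega_j\setminus\Omega_{j+1}$. Then $\delta>0$, and $b\sim f(\x)$ by~\eqref{eq:fits}. We show that $b$ is returned. If $\delta>1/(2k)$, test~\eqref{eq:t1} succeeds. Otherwise,~\eqref{eq:omega} and transfer give
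\[
|a-f(\x)|\le s^{1/N}|f(\x)|
\]
for every real $s\in(\delta,1/k]$. If $f(\x)=0$, then $a=b=0$ and~\eqref{eq:t2} succeeds. If $f(\x)\ne0$, then $|a|\ge|f(\x)|/2$. The standard part of $|b-a|/|a|$ is then at most $2\delta^{1/N}$. This is strictly less than $3\delta^{1/N}$, so~\eqref{eq:t2} succeeds again.
\end{proof}

\begin{example}
\label{ex:cusp}
In classical arithmetic, let $f=x_1+x_2+x_3$. For $k\in\{1,2\}$, consider the open set $\X_k\subseteq\R^4$ defined by
\[
|x_1|,|x_2|,|x_3|<4,\quad 0<x_4<\tfrac12,\quad|kf-x_4|<x_4^2 .
\]
If $x_4$ is infinitesimal, then $\lt f=(\lt x_4)/k$. Otherwise, $\lt f$ is the sum of the standard parts of $x_1,x_2,x_3$. So (C1) holds for both values of $k$, and (C2) holds for $k=1$. An accurate program thus exists on $\X_1$, although the sum suffers unbounded cancellation there.

At the point $(1,2,-3+t/2,t)$ of $\X_2(\K)$, the leading term of each generator is an integer or $t$, while $\lt f=t/2$. So (C2) fails, and no accurate program exists on $\X_2$.
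\end{example}

\subsection{Decidability}

\begin{theorem}
\label{th:decide}
Fix an instruction set with a list of generators. In each of the following cases, there is an algorithm that takes $f$ and $\X$, decides whether an accurate program exists, and returns one if so:
\begin{itemize}
\item[(a)] tests are allowed, and $\X$ is any semialgebraic set;
\item[(b)] tests are forbidden, and $\X$ is a semialgebraic set contained in the closure of its interior.
\end{itemize}
\end{theorem}
Case (b) includes $\R^n$, all open semialgebraic sets and all full-dimensional boxes.
\begin{proof}
(a) As in Property~\ref{pr:transfer}, condition (C1) is equivalent to the following sentence over $\R$. For every $\eta>0$ there is $\varepsilon>0$ such that, for $\x,\x'\in\X$, the inequalities $|g_i(\x')-g_i(\x)|\le\varepsilon|g_i(\x)|$, $i=1,\dots,p$, imply $|f(\x')-f(\x)|\le\eta|f(\x)|$. Tarski's algorithm decides it.

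For (C2), treat each sign part separately. If its reduced list is empty, test whether $f$ vanishes on it. Otherwise, compute the pieces and the minimal primes of Lemma~\ref{lem:finite}. Each $M_\sigma$ is the set of integer points of a rational polyhedron, the condition $\alpha\ne0$ being written as $\sum_i\alpha_i\ge1$. Lemma~\ref{lem:member}, applied with $I=P$ and $h_i=Y_i$, decides each of the finitely many conditions.

(b) We may assume that $f\ne0$ and $\X\neq\emptyset$. The set $\X'=\{\x\in\X:fg_1\cdots g_p\neq0\}$ is dense in $\X$. By continuity, $\g^\alpha=O(f)$ holds on $\X$ if and only if it holds on $\X'$.

Apply Lemma~\ref{lem:pieces} to the image of $\X'$ under $(\g,f)$. By Property~\ref{pr:transfer}(a), $\g^\alpha=O(f)$ means that $\langle\alpha,w\rangle\ge w_0$ on each of the resulting cones. It suffices to check this on finitely many vectors that generate their closures. So the admissible exponents $\alpha\ne0$ are the integer points of a computable rational polyhedron. Since $\X$ has nonempty interior, an identity on $\X$ is an identity of polynomials. Lemma~\ref{lem:member} with $I=0$ therefore decides the condition of Theorem~\ref{th:slp}.

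In both cases, if the answer is positive, enumerate the programs of the allowed kind. Check each one by Tarski's algorithm until an accurate one is found.
\end{proof}

Case (b) cannot be extended to all semialgebraic sets.

\begin{theorem}
\label{th:undec}
In classical arithmetic, no algorithm takes $n$ and a semialgebraic set $\X\subseteq\R^n$ and decides whether $f=x_1+x_2+x_3$ has an accurate program without tests on $\X$.
\end{theorem}
\begin{proof}
\emph{Step 1: removing unwanted generators.}
Let $W\subseteq\R^N\times[1,3]$ be semialgebraic, with coordinates $(\mathbf v,\phi)$, and suppose that it contains a point at which all $v_i$ are nonzero. With inputs $x_1,x_2,x_3$ and $u_i,u_i'$, $i=1,\dots,N$, define $\X$ by
\[
(u_1u_1',\dots,u_Nu_N',\ x_1+x_2+x_3)\in W.
\]
On $\X$, being $O(f)$ means being bounded.

Consider the fiber over a point $(\mathbf v,\phi)$ with all $v_i\ne0$. It is parametrized by $u_i\neq0$ and $x_1,x_2$, through $u_i'=v_i/u_i$ and $x_3=\phi-x_1-x_2$. Each generator restricts to a nonzero element of $\R[u_1^{\pm1},\dots,u_N^{\pm1},x_1,x_2]$. A bounded Laurent polynomial is constant. Hence a bounded product of generators restricts to a nonzero constant, and each of its factors restricts to a unit.

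The generators that involve $x_1$, $x_2$ or $x_3$ have positive degree in $(x_1,x_2)$. The other sums and differences have two distinct monomials. So the only units are the $u_i$ and the $u_i'$, and these must occur with equal exponents. By Theorem~\ref{th:slp}, an accurate program without tests exists if and only if
\begin{itemize}
\item[($*$)] on $W$, the coordinate $\phi$ is an integer combination of nonconstant monomials in $\mathbf v$, each bounded on $W$.
\end{itemize}

\emph{Step 2: encoding a counter machine.}
Take a deterministic two-counter machine with initial state $0$ and a final state $H\ne0$ that has no instruction. We may assume that no instruction jumps to its own state. It is undecidable whether the machine leads from the configuration $(0,0,0)$ to $(H,0,0)$~\cite{minsky}.

Encode the configuration with state $i$ and counters $k,l$ by the monomial $q_ia^kb^l$. Encode a transition from state $i$ to state $i'$ that acts on the first counter by
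\[
q_i-aq_{i'},\qquad aq_i-q_{i'},\qquad\text{or}\qquad q_i-q_{i'},
\]
according to whether it is an increment, a decrement or a successful zero test. Use $b$ in place of $a$ for the second counter. Let $r_1,\dots,r_m$ be these nonzero binomials.

Call $r_ja^kb^l$ \emph{legal} unless transition $j$ is a zero test and the tested counter has a positive exponent. The legal products are exactly the differences between a configuration and its successor.

If the machine reaches $(H,0,0)$, then $q_0-q_H$ is a sum of legal products. Conversely, consider the linear functional equal to $1$ on the configurations that lead to $(H,0,0)$, including this one, and to $0$ on the others. By determinism, it vanishes on all legal products. So the machine reaches $(H,0,0)$ if and only if $q_0-q_H$ is an integer combination of legal products.

\emph{Step 3: the set $W$.}
Take $\mathbf v=(a,b,w_1,\dots,w_m,h_0,\dots,h_m)$. Let $W_0$ consist of the points with
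\[
w_j=r_j(a,b,\mathbf q),\quad h_0=\dots=h_m=1,\quad\phi=q_0-q_H,
\]
where $q_0$ ranges over $[3,4]$, and $a$, $b$ and the other $q_i$ range over $[1,2]$. For each zero test $j$, let $W_j$ be the half-line on which:
\begin{itemize}
\item the variable of the tested counter ranges over $[1,\infty)$, and that of the other counter equals $1$;
\item $w_j=1$, and $w_i=0$ for $i\ne j$;
\item $h_j=2$, $h_i=1$ for $i\ne j$, and $\phi=1$.
\end{itemize}
The union $W$ of these sets is computable from the machine and meets the assumptions of Step~1.

Suppose that $q_0-q_H$ is an integer combination of legal products, and replace each $r_j$ by $w_j$ in it. Each resulting monomial is bounded on $W_0$ and equals $0$ or $1$ on each half-line. Their combination equals $\phi$ on $W_0$ and some integer $c_j$ on $W_j$. Adding $\sum_j(1-c_j)(h_j-h_0)$, over the zero tests $j$, proves $(*)$.

Conversely, assume $(*)$. Restricting to $W_0$ gives a polynomial identity in $(a,b,\mathbf q)$. Its part of degree one in $\mathbf q$ writes $q_0-q_H$ as an integer combination of products $r_ja^kb^l$. Each of them comes from a monomial $w_ja^kb^l\mathbf h^\gamma$ that is bounded on $W$. If $j$ is a zero test, boundedness on $W_j$ forces the exponent of the tested counter to be zero. So all these products are legal.

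Thus $(*)$ holds exactly when the machine reaches $(H,0,0)$.
\end{proof}

\section{Explicit Results in Classical Arithmetic}
\label{sec:explicit}

\subsection{The Criterion on $\R^n$}

For a permutation $\pi$ and signs $s_i=\pm1$, put
\[
y_1=s_1x_{\pi(1)},\qquad y_i=s_ix_{\pi(i)}-s_{i-1}x_{\pi(i-1)}\quad(i\ge2).
\]
The set $\{\y\ge0\}$ is called a \emph{chamber}. The $2^nn!$ chambers cover $\R^n$. Each $y_i$ is a generator up to sign, and each generator is, up to sign, a nonnegative combination of the $y_i$. The change of variables is unimodular, so $f=\sum_\alpha b_\alpha\y^\alpha$ with $b_\alpha\in\Z$.

For $f\neq0$ and $w\in\R^n$, the \emph{face polynomial} $f_w$ is the sum of the nonzero terms that minimize $\langle\alpha,w\rangle$. There is one for each nonempty face of the Newton polytope, including the polytope itself.

\begin{theorem}
\label{th:chambers}
Let $\X$ be a union of chambers, for instance $\R^n$ or $\R_{\ge0}^n$. Let $f\ne0$ satisfy $f(0)=0$. In classical arithmetic, the following are equivalent:
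\begin{itemize}
\item[(i)] $f$ has an accurate program on $\X$, tests being allowed;
\item[(ii)] for each chamber in $\X$, no face polynomial has a zero in $\R_{>0}^n$;
\item[(iii)] on each chamber in $\X$, $\sum_\alpha|b_\alpha|\y^\alpha=O(f)$.
\end{itemize}
In that case, finding the chamber by sorting and evaluating $\sum_\alpha b_\alpha\y^\alpha$ term by term gives relative error $O(\varepsilon)$.
\end{theorem}
The condition $f(0)=0$ is necessary for (i), because every classical program returns $0$ at the origin.
\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $f_w(c)=0$ for some $c\in\R_{>0}^n$. Choose $r\in\R^n$ with $f_w(c+r)\ne0$. The univariate polynomial $s\mapsto f_w(c+sr)$ is nonzero and vanishes at $0$, say to order $k\ge1$.

For real $\theta>0$, consider the point with $y_i=(c_i+t^\theta r_i)t^{w_i}$. Its coordinates are positive, and their leading terms do not depend on $\theta$. The same is then true of the leading terms of all generators. Let $\nu$ be the minimum of $\langle\alpha,w\rangle$ on the support of $f$. For small $\theta$, the terms outside $f_w$ have valuation greater than $\nu+k\theta$, so $\val f=\nu+k\theta$. This depends on $\theta$, which contradicts (C1).

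(ii)$\Rightarrow$(iii). Let $\y\in\K^n$ be positive, with $w=\val\y$. Since $f_w(\lc\y)\ne0$, the valuation of $f$ is the least valuation of its terms. Property~\ref{pr:transfer}(a) gives (iii) on the interior of the chamber, and continuity extends it to the boundary.

(iii)$\Rightarrow$(i) and the last statement follow from Property~\ref{pr:terms}.
\end{proof}

\begin{remark}
Both tools of~\cite{mrd} reappear here. If $f$ is homogeneous, the $b_\alpha$ are, up to multinomial factors, its Bernstein coefficients on the simplex $\sum_iy_i=1$. Condition (iii) then says that the relative condition number of this Bernstein expansion is bounded. Also, by a theorem of Handelman~\cite{handelman}, (ii) holds on a chamber if and only if $f$ or $-f$ is a quotient of two polynomials in $\y$ with nonnegative coefficients. This is a Krivine-Stengle representation with a denominator, and at a fixed degree it can be sought by linear programming.
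\end{remark}

\subsection{Tests Add Power}

The Motzkin polynomial
\[
M=z^6+x^4y^2+x^2y^4-3x^2y^2z^2
\]
is the example used in~\cite{ddh} to illustrate branching. It also proves the branching conjecture.

\begin{theorem}
\label{th:motzkin}
In classical arithmetic, $M$ has an accurate program on $\R^3$ with tests, and has none without tests.
\end{theorem}
\begin{proof}
With tests, first replace $x,y,z$ by their absolute values. As in~\cite{ddh}, expand $M$ in the variables $z$, $u=x-z$ and $v=y-z$:
\[
M=4z^4(u^2+uv+v^2)+R,
\]
where every term of $R$ has degree at least $3$ in $(u,v)$. Fix a large integer $k$. Where $|u|+|v|\le2z/k$, we have $M\ge z^4(u^2+v^2)$, and this expansion is dominated.

Next, put $A=z^6$, $B=x^4y^2$ and $C=x^2y^4$, so that $M=A+B+C-3(ABC)^{1/3}$. The ratio $M/(A+B+C)$ is a continuous function of $[A:B:C]$ on a compact simplex, and it vanishes only at $[1:1:1]$. Convergence to this point forces $x/z\to1$ and $y/z\to1$. Hence $A+B+C=O(M)$ where $|u|+|v|\ge z/(2k)$, and the monomial expansion is dominated there.

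For small $\varepsilon$, the rounded test $k(|u|+|v|)\le z$ always selects an expansion that is dominated at the input. By Property~\ref{pr:terms}, the resulting program is accurate.

Now suppose that an accurate program without tests exists. Theorem~\ref{th:slp} gives a dominated representation. Since $M(0,0,1)=1$, it contains a product $h=O(M)$ that does not vanish at $(0,0,1)$. Up to sign, the factors of $h$ are among $z$, $z\pm x$ and $z\pm y$. Scaling towards $0$ and towards infinity shows that there are exactly six of them.

As $s\to0$, we have $M(1,0,s)=s^6$. The factors $z$ and $z\pm y$ equal $s$ there, and the factors $z\pm x$ do not tend to $0$. So $h$ has no factor $z\pm x$. By symmetry, it has no factor $z\pm y$. Thus $h=z^6$, which is not $O(M)$ because $M(1,1,1)=0$.
\end{proof}

\section{Conclusion and Future Works}

For finite programs built from $+,-,\times$ on exact inputs, we have characterized accurate evaluability of integer polynomials on every semialgebraic domain defined over $\Q$. Without tests, accuracy is equivalent to one global signed Krivine-Stengle identity. The existence of this identity is decidable when the domain lies in the closure of its interior, and undecidable in general. With tests, identities are needed only between leading terms, and existence is always decidable.

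The results concern the simple rounding model. They do not rule out programs that exploit the bit-level structure of IEEE arithmetic. They also do not cover division, irrational constants, or instruction sets that have no list of generators, and these are natural next cases. Finally, we give no complexity bound for the decision procedures. Theorem~\ref{th:chambers} reduces the problem on $\R^n$ to positivity questions, which suggests using the Bernstein and linear programming methods of~\cite{mrd} to synthesize accurate programs.

\end{document}
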